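\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cO}{\mathcal O}
\newcommand{\bL}{\mathbf L}
\newcommand{\bG}{\mathbf G}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bXi}{\bm\Xi}
\newcommand{\hl}{\widehat\lambda}

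\title{A Marchenko--Pastur Law for Sample Cross-Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We locate the eigenvalues of a sample cross-covariance matrix for an arbitrary
joint covariance structure. Their empirical distribution is approximated, at a
polynomial rate, by a measure on the complex plane that is given by an explicit
variational formula. We describe the region that this measure fills, rule out
eigenvalues away from it, and count the eigenvalues in each separated cluster.
The results are non-asymptotic and dimension-free, and they cover every jointly
Gaussian pair. They imply that eigenvalues can be estimated accurately at sample
sizes for which the matrix itself is inconsistent in operator norm.
\end{abstract}

\section{Introduction}

The spectrum of a large sample covariance matrix is understood for every
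population covariance. The Marchenko--Pastur law gives the distribution of the
eigenvalues \cite{MP,Silverstein}, and its support has an explicit description
\cite{SC}. No eigenvalues appear away from this support, and each cluster
contains exactly the predicted number of them \cite{BS98,BS99}. Alongside this
theory stands the dimension-free bound of \cite{KL}, which expresses the
operator-norm error through the effective rank $\tr(\Sigma)/\|\Sigma\|$.

Now let $(X_i,Y_i)_{i=1}^N$ be i.i.d.\ observations of a centered pair
$(X,Y)\in\R^d\times\R^d$, whose marginal covariances $\Sigma_X,\Sigma_Y$ have
effective ranks $r_X,r_Y$. Put
\[
\Sigma_{XY}:=\E XY^\top,\qquad
\widehat\Sigma_{XY}:=\frac1N\sum_{i=1}^N X_iY_i^\top .
\]
Chen and Sanz-Alonso \cite{CSA} proposed to develop the theory of
$\widehat\Sigma_{XY}$ to the level reached for sample covariances, and they
settled the operator norm. For Gaussian data, whatever the correlation between
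$X$ and $Y$,
\begin{equation}\label{eq:CSA}
\E\|\widehat\Sigma_{XY}-\Sigma_{XY}\|\asymp(\|\Sigma_X\|\|\Sigma_Y\|)^{1/2}
\bigg(\sqrt{\frac{r_X+r_Y}{N}}+\frac{\sqrt{r_Xr_Y}}{N}\bigg).
\end{equation}

This paper supplies the spectral part of that theory. Eigenvalues of
cross-covariances are the target when $Y$ is a later state or a repeated
measurement of $X$, as in the learning of linear dynamics. The matrix
$\widehat\Sigma_{XY}$ is not normal, so its eigenvalues are complex and are not
determined by its singular values. In contrast with \eqref{eq:CSA}, they depend
strongly on the correlation. To our knowledge, their distribution had been
established only for special covariance structures. We obtain the law, the region
it fills, the absence of outliers and the cluster counts for all covariance
structures, with no relation imposed between $d$ and $N$.

\section{Main Result}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator,
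Frobenius and nuclear norms. Throughout,
\[
X=A\xi,\qquad Y=B\xi,
\]
where $A,B\in\R^{d\times D}$ are arbitrary and $\xi\in\R^D$ is centered with
identity covariance. We use a concentration assumption and an anti-concentration
assumption.
\begin{itemize}
\item[(A1)] For every $q\ge2$ there is $K_q$ such that
$\|\xi^\top W\xi-\tr W\|_{L_q}\le K_q\|W\|_F$ for all $W\in\C^{D\times D}$.
\item[(A2)] There is $K_0$ such that
$\PP(|\xi^\top W\xi-x|\le t\|W\|_F)\le K_0\sqrt t$ for all real symmetric
$W\ne0$, all $x\in\R$ and all $t>0$.
\end{itemize}
Assumption (A1) holds for independent coordinates with uniformly bounded moments
of each order \cite[Lemma B.26]{BSbook}. For independent log-concave
coordinates, both assumptions hold with universal constants. Indeed, in that case
$\operatorname{Var}(\xi^\top W\xi)\ge c\|W\|_F^2$ for symmetric $W$, and a
nonzero quadratic polynomial $p$ of a log-concave vector satisfies
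$\PP(|p|\le t\|p\|_{L_2})\le C\sqrt t$ \cite{CW}. In particular, every centered
jointly Gaussian pair is covered.

An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $a>0$,
it fails with probability at most $C_aN^{-a}$. The constants $C_a$, and those
hidden in $\lesssim$ and $O(\cdot)$, may depend on the constants in (A1) and (A2)
and on fixed parameters such as $a,q,\varepsilon$. They never depend on
$N,d,D,A,B$.

Let $\hl_1,\dots,\hl_N$ be the eigenvalues of
$G:=(\langle Y_i,X_j\rangle/N)_{i,j\le N}$. Apart from zeros, these are the
eigenvalues of $\widehat\Sigma_{XY}$, with multiplicity. Set
\[
\widehat\mu:=\frac1N\sum_{j=1}^N\delta_{\hl_j},\qquad
z_0:=\frac{\tr\Sigma_{XY}}{N},\qquad
s:=\max\bigg\{\|\Sigma_Y^{1/2}\Sigma_X^{1/2}\|,\
\sqrt{\frac{\tr(\Sigma_X\Sigma_Y)}{N}}\bigg\}.
\]
We assume $s>0$, since otherwise $G=0$. The deterministic counterpart of
$\widehat\mu$ is defined through
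\begin{equation}\label{eq:U}
U(z):=\inf_{r>0}\ \max_{\substack{\beta\in\C,\ m\ge0\\|\beta|^2+m^2\le r^2}}
\bigg\{\re(z\beta)+\frac1{2N}\log\det
\begin{pmatrix}I-\beta\Sigma_{XY}&-m\Sigma_X\\
m\Sigma_Y&I-\bar\beta\Sigma_{XY}^\top\end{pmatrix}-\log r-1\bigg\}.
\end{equation}
For $w\in\C\setminus(\spec(\Sigma_{XY})\cup\{0\})$, define
\[
\varphi(w):=w+\frac wN\tr\big(\Sigma_{XY}(w-\Sigma_{XY})^{-1}\big),\qquad
R(w):=\Sigma_Y^{1/2}(w-\Sigma_{XY})^{-1}\Sigma_X^{1/2}.
\]
Let $\cO$ be the set of such $w$ with $\|R(w)\|_F^2<N$. For
$\varepsilon\in(0,1/2)$, let
\[
\cO_\varepsilon:=\big\{w\in\cO:\ \|R(w)\|_F^2\le(1-\varepsilon)N,\ \
\|R(w)\|\le N^{1/2-\varepsilon},\ \ s/N\le|w|\le Ns\big\}.
\]

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ for which the following statements hold.
\begin{enumerate}
\item[(a)] There is a probability measure $\mu$ on $\C$ with
$U(z)=\int\log|z-\lambda|\,d\mu(\lambda)$. The map $\varphi$ is injective on
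$\cO$, and $\mu(\varphi(\cO))=0$. Almost every point of
$\C\setminus\varphi(\cO)$ has a neighborhood on which $\mu$ has a smooth positive
density.
\item[(b)] Assume \textup{(A1)} and fix $\varepsilon\in(0,1/2)$. With
overwhelming probability, $\max_j|\hl_j-z_0|\le4s$ and no $\hl_j$ lies in
$\varphi(\cO_\varepsilon)$. On the same event, for every Jordan curve
$\Gamma\subset\cO_\varepsilon$ that does not surround $0$,
\[
\#\{j:\ \hl_j\text{ lies inside }\varphi(\Gamma)\}
=\#\{\text{eigenvalues of }\Sigma_{XY}\text{ inside }\Gamma\}.
\]
\item[(c)] Assume \textup{(A1)} and \textup{(A2)}. With overwhelming probability,
the Wasserstein distance between $\widehat\mu$ and $\mu$ satisfies
\[
W_1(\widehat\mu,\mu)\le s\,N^{-c}.
\]
\end{enumerate}
\end{theorem}

Part (b) identifies the dimension parameter that governs eigenvalue estimation.
With the eigenvalues of the marginal covariances in decreasing order, define
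\[
r_{XY}:=\frac{\sum_j\lambda_j(\Sigma_X)\lambda_j(\Sigma_Y)}
{\|\Sigma_X\|\|\Sigma_Y\|}\le\min\{r_X,r_Y\}.
\]

\begin{corollary}\label{cor:est}
Assume \textup{(A1)}, and suppose that $\Sigma_{XY}$ is diagonalized by a matrix
with condition number $\kappa$. Fix $\varepsilon\in(0,1/2)$ and set
\[
\mathcal S:=\spec(\Sigma_{XY})\cup\{0\},\qquad
\Delta:=\kappa\,(\|\Sigma_X\|\|\Sigma_Y\|)^{1/2}
\sqrt{\frac{r_{XY}+N^{2\varepsilon}}{N}} .
\]
With overwhelming probability, $\dist(\hl_j-z_0,\mathcal S)\le3\Delta$ for all
$j$. Moreover, each component of the open $4\Delta$-neighborhood of $\mathcal S$
that does not contain $0$ contains as many points $\hl_j-z_0$ as eigenvalues of
$\Sigma_{XY}$.
\end{corollary}

The following remarks illustrate these results and relate them to earlier work.

\begin{remark}\leavevmode
\begin{enumerate}
\item When $X=Y$, the description of the gaps through $\varphi$ and $\cO$ is
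that of \cite{SC}, and parts (b) and (c) are dimension-free forms of the results
of \cite{BS98,BS99} and \cite{MP,Silverstein}. When $\Sigma_{XY}=0$, the support
of $\mu$ is the disc of radius $\sqrt{\tr(\Sigma_X\Sigma_Y)/N}$. When
$\Sigma_X=\Sigma_Y=I_d$, $\Sigma_{XY}=\rho I_d$ and $y=d/N$, we have
$\varphi(\rho+\zeta)=\rho(1+y)+\zeta+y\rho^2/\zeta$ for $|\zeta|>\sqrt y$. This
gives the ellipse with center $\rho(1+y)$ and semi-axes $\sqrt y\,(1\pm\rho^2)$.

\item The closest earlier result is due to Akemann, Byun and Kang \cite{ABK}, who
found the law in the last example for complex Gaussian data, using the explicit
joint density of the eigenvalues. For identity marginals, the boundary of the
spectrum was studied in the physics literature \cite{VB}. Products of independent
i.i.d.\ matrices are treated in \cite{OS}. Bose and Hachem \cite{BH} bounded the
least singular value of $G-z$ for complex i.i.d.\ entries and well-conditioned
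$B^\top A$, and found the law when $B^\top A$ is a cyclic shift. Moments and
singular values of sample cross-covariances are studied in \cite{BBD,BBP,SRN}.
These works take the dimension proportional to $N$. Theorem~\ref{thm:main} allows
any dimension, singular marginals, canonical correlations equal to one, and
non-normal $\Sigma_{XY}$.

\item The Bauer--Fike theorem and \eqref{eq:CSA} bound the eigenvalue error in
terms of the \emph{larger} effective rank. Corollary~\ref{cor:est} replaces it by
$r_{XY}$, which is at most the \emph{smaller} one and can be far less. For
instance, if both marginals have eigenvalues $j^{-3/4}$, then
$r_X=r_Y\asymp d^{1/4}$ while $r_{XY}\asymp1$. The product term of \eqref{eq:CSA}
survives only as an upper bound on the common shift $|z_0|$. A related advantage
of eigenvalues over singular values was found in \cite{CCF} for low-rank matrices
with independent additive noise.

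\item Marginal sub-Gaussianity, as assumed in \cite{CSA}, cannot replace (A1):
multiplying $X=Y$ by an independent bounded scalar changes the limiting law.
Assumption (A2) excludes discrete distributions and is needed only in part (c).
We have not optimized $c$. If
$\tr(\Sigma_X\Sigma_Y)$ is smaller than $Ns^2$ by a large enough power of $N$,
then part (c) says little, and the information lies in part (b).

\item Our proof replaces the population matrix by the sample one observation at a
time. This idea was used for positive semidefinite resolvents by Cheng and
Montanari \cite{CM}, and it is a discrete form of the method of characteristics
\cite{vSW}. Here the resolvent has no a priori bound. We show that its normalized
squared Frobenius norm follows the equation $T'=T^2$ on $[0,1]$, whose solution
stays finite exactly when $T(0)<1$. This is the condition defining $\cO$. Similar
conditions and maps appear for additive deformations of i.i.d.\ and elliptic
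matrices \cite{BCap,Zhong}. Part (c) also uses Girko's Hermitization, for which
see \cite{BCha}.
\end{enumerate}
\end{remark}

Before turning to the proofs, we express everything through one matrix. Let
$\xi_1,\dots,\xi_N$ be the copies of $\xi$ that generate the sample, and set
\[
L:=B^\top A,\qquad\Xi:=[\xi_1,\dots,\xi_N],\qquad
P(w):=L(w-L)^{-1}=B^\top(w-\Sigma_{XY})^{-1}A .
\]
Then $G=\Xi^\top L\Xi/N$, and every real square matrix $L$ arises in this way.
The matrices $L$ and $\Sigma_{XY}=AB^\top$ have the same nonzero eigenvalues. The
matrices $L$ and $P(w)$ have the same nonzero singular values as
$\Sigma_Y^{1/2}\Sigma_X^{1/2}$ and $R(w)$, respectively. By Sylvester's identity,
the determinant in \eqref{eq:U} equals
\begin{equation}\label{eq:det}
\det\begin{pmatrix}I-\beta L&-mL^\top\\ mL&I-\bar\beta L^\top\end{pmatrix}
=\det\big((I-\beta L)^*(I-\beta L)+m^2L^\top L\big),
\end{equation}
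where we used that the two blocks in the second column commute.

All statements are invariant under scaling, so from now on $s=1$. Thus
$\|L\|\le1$ and $\|L\|_F^2\le N$. In probabilistic statements we may also assume
that $N$ is large. Since $wP(w)=L+LP(w)$,
\begin{equation}\label{eq:phi}
\varphi(w)=w+z_0+\frac{\tr(LP(w))}N,\qquad
\frac{\varphi(w)-\varphi(w')}{w-w'}=1-\frac{\tr(P(w)P(w'))}{N}.
\end{equation}
If $|w|\ge3$, then $\|P(w)\|\le1/2$, $\|P(w)\|_F^2\le N/4$ and
$|\varphi(w)-w-z_0|\le1/2$. Brouwer's fixed point theorem, applied to
$w\mapsto z+w-\varphi(w)$, therefore shows that
\begin{equation}\label{eq:cover}
|z-z_0|\ge4\quad\Longrightarrow\quad
z=\varphi(w)\text{ for some $w\in\cO$ with }|w-(z-z_0)|\le1/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Injectivity of $\varphi$ on $\cO$ follows from \eqref{eq:phi} and
Cauchy--Schwarz. The rest of (a) is Proposition~\ref{prop:law}, and (c) is
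Proposition~\ref{prop:conv}. The first two claims of (b) follow from
Proposition~\ref{prop:conf}. That proposition also shows that
$\prod_j(\varphi(w)-\hl_j)$ and $w^N\det(I-L/w)$ have the same winding number as
$w$ runs along $\Gamma$. Since $\varphi(\Gamma)$ is a Jordan curve, the absolute
values of these winding numbers are the two counts in (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
We work on the event of Proposition~\ref{prop:conf}. Since $|\hl_j-z_0|\le4$ and
$\mathcal S$ lies in the unit disc, we may assume $\Delta\le2$. Von Neumann's
trace inequality gives
\[
\|\Sigma_Y^{1/2}W\Sigma_X^{1/2}\|_F^2\le\|W\|^2\|\Sigma_X\|\|\Sigma_Y\|\,r_{XY}
\]
for every $W$. In particular, $\Delta\ge\|L\|_F/\sqrt N\ge N^{-1/2}$. Suppose that
$\dist(w,\mathcal S)\ge2\Delta$ and $|w|\le N$. Then
$\|(w-\Sigma_{XY})^{-1}\|\le\kappa/(2\Delta)$, so $\|R(w)\|_F^2\le N/4$ and
$w\in\cO_\varepsilon$. By \eqref{eq:phi}, also $|\varphi(w)-w-z_0|\le\Delta/2$.

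If $\dist(\hl_j-z_0,\mathcal S)>3\Delta$, then Brouwer's theorem on the disc of
radius $\Delta/2$ about $\hl_j-z_0$ gives $\hl_j\in\varphi(\cO_\varepsilon)$,
which is impossible. Consequently, for $w$ on the boundary of the
$4\Delta$-neighborhood, the segment from $\varphi(w)$ to $w+z_0$ contains no
$\hl_j$. Hence $\det(w+z_0-G)$ and $w^N\det(I-L/w)$ have the same winding number
along the boundary of each component. The argument principle gives the count.
\end{proof}

\section{Confinement}

In this section we compare the characteristic polynomials of $G$ and $L$.

\begin{proposition}\label{prop:conf}
Assume \textup{(A1)} and fix $\varepsilon\in(0,1/2)$. With overwhelming
probability, $\max_j|\hl_j-z_0|\le4$, and there is a continuous function
$\ell:\cO_\varepsilon\to\C$ such that
\[
\det(\varphi(w)-G)=w^N\det(I-L/w)\,e^{\ell(w)},\qquad w\in\cO_\varepsilon .
\]
\end{proposition}

The proof rests on an exact recursion. We state it for block size $b\in\{1,2\}$,
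because $b=2$ is needed in Section~\ref{sec:conv}. Let $\bL\in\C^{bD\times bD}$
and $\bz,\bg\in\C^{b\times b}$. A $b\times b$ matrix $a$ acts on larger spaces as
$a\otimes I$. Put $\bxi_i:=I_b\otimes\xi_i$, $\bXi:=I_b\otimes\Xi$ and
$\bG:=\bXi^\top\bL\bXi/N$. Starting from $Q_0:=\bL(I-\bg\bL)^{-1}$, define for
$0\le k<N$
\begin{equation}\label{eq:rec}
\begin{gathered}
Q_k':=Q_k(I+\bg Q_k/N)^{-1},\qquad
p_k:=\bz-\bxi_{k+1}^\top Q_k'\bxi_{k+1}/N,\\
Q_{k+1}:=Q_k'+Q_k'\,\bxi_{k+1}\,p_k^{-1}\,\bxi_{k+1}^\top Q_k'/N .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:rec}
If the recursion \eqref{eq:rec} is well defined, then
\begin{equation}\label{eq:prod}
\det(\bz-\bG)=\det(I-\bg\bL)\prod_{k=0}^{N-1}\det(p_k)\det(I+\bg Q_k/N).
\end{equation}
For invertible $\bz$, set
\[
S_k:=\Big(1-\frac kN\Big)\bg+\frac1N\sum_{i\le k}\bxi_i\bz^{-1}\bxi_i^\top,
\qquad S_k':=S_k-\frac{\bg}N .
\]
Then the recursion is well defined if and only if all $I-S_k\bL$ and $I-S_k'\bL$
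are invertible. In that case $Q_k=\bL(I-S_k\bL)^{-1}$ and
$Q_k'=\bL(I-S_k'\bL)^{-1}$.
\end{lemma}

\begin{proof}
Let $\bz$ be invertible. The second claim follows by induction from
\begin{align*}
I-S_k'\bL&=(I+\bg Q_k/N)(I-S_k\bL),\\
I-S_{k+1}\bL&=(I-\bxi_{k+1}\bz^{-1}\bxi_{k+1}^\top Q_k'/N)(I-S_k'\bL),
\end{align*}
because the first factor in the second line has determinant $\det p_k/\det\bz$
and inverse $I+\bxi_{k+1}p_k^{-1}\bxi_{k+1}^\top Q_k'/N$. Multiplying the
determinants and using $\det(I-S_N\bL)=\det(\bz-\bG)/(\det\bz)^N$ gives
\eqref{eq:prod}. The identity extends to singular $\bz$ by continuity.
\end{proof}

For the rest of this section, take $b=1$, $\bL=L$, $\bg=1/w$ and
$\bz=\varphi(w)$. Then $P_k:=Q_k/w$, $P_k':=Q_k'/w$ and $\pi_k:=p_k/w$ satisfy
$P_0=P(w)$ and
\begin{equation}\label{eq:recP}
\begin{gathered}
P_k'=P_k(I+P_k/N)^{-1},\qquad
\pi_k=1+\frac{\tr P_0-\xi_{k+1}^\top P_k'\xi_{k+1}}N,\\
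P_{k+1}=P_k'+\frac{P_k'\xi_{k+1}\xi_{k+1}^\top P_k'}{N\pi_k}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:point}
Assume \textup{(A1)}, $\|P_0\|_F^2\le(1-\varepsilon)N$ and
$\|P_0\|\le N^{1/2-\varepsilon}$. With overwhelming probability, \eqref{eq:recP}
is well defined and
\[
u_k:=\|P_k\|_F+|\tr P_k-\tr P_0|\le N^{2/3},\qquad 0\le k\le N .
\]
\end{lemma}

\begin{proof}
Set
\[
\Lambda:=N^{\varepsilon/10},\quad M:=\sqrt N\,\Lambda^{-9},\quad
T_k:=\frac{\|P_k\|_F^2}N,\quad e_k:=\frac{\tr P_k-\tr P_0}{N},
\]
so that $\max\{1,\|P_0\|\}\le M/\Lambda$. We modify the recursion by replacing
$1/\pi_k$ with $\gamma_k$, where $\gamma_k:=1/\pi_k$ if
$|\pi_k-1|\le2\Lambda^2/\sqrt N$ and $\gamma_k:=1$ otherwise. Thus
$|\gamma_k-1|\le4\Lambda^2/\sqrt N$ always. Let $\nu$ be the first $k\le N$ at
which one of the bounds
\begin{equation}\label{eq:stop}
|e_k|\le\Lambda^2/\sqrt N,\qquad T_k\le2/\varepsilon,\qquad\|P_k\|\le M
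\end{equation}
fails, with $\nu=\infty$ if there is none.

Consider a step $k<\nu\wedge N$. We drop the index $k$, and write
$\xi=\xi_{k+1}$ and $\chi(W):=\xi^\top W\xi-\tr W$. If $W$ depends only on
$\xi_1,\dots,\xi_k$, then $\chi(W)$ has conditional mean zero, and
$|\chi(W)|\le\Lambda\|W\|_F$ w.o.p. We have $\|P'\|\le2M$,
$\|P'\|_F\lesssim\sqrt N$ and
\begin{equation}\label{eq:PP}
P-P'=\frac{PP'}N=\frac{P'^2}{N}+\frac{PP'^2}{N^2}.
\end{equation}
Hence, w.o.p.,
\begin{equation}\label{eq:pi}
\pi-1=-e_k-\chi(P')/N+O(1/N)=-e_k+O(\Lambda/\sqrt N).
\end{equation}
So the modification is w.o.p.\ never used before time $\nu$. It remains to show
that w.o.p.\ all three bounds in \eqref{eq:stop} hold at time $\nu\wedge N$.

\emph{The trace.} By \eqref{eq:PP},
\[
N(e_{k+1}-e_k)=\frac{\chi(P'^2)}N+(\gamma-1)\frac{\xi^\top P'^2\xi}{N}+O(M/N).
\]
Here $\|P'^2\|_F\lesssim M\sqrt N$, so $|\xi^\top P'^2\xi|\lesssim N$ w.o.p. By
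Burkholder's inequality, the maximum of the stopped martingale
$\sum_k\chi(P'^2)/N^2$ has $L_q$ norm $O(M/N)$ for every $q$. Together with
\eqref{eq:pi}, this gives w.o.p.
\[
|e_k|\lesssim\frac{\Lambda}{\sqrt N}+\frac1N\sum_{j<k}|e_j|,\qquad
k\le\nu\wedge N .
\]
Gronwall's inequality yields $|e_k|\lesssim\Lambda/\sqrt N$, which implies the
first bound.

\emph{The Frobenius norm.} Let $W:=P'P'^*P'$, so that
$\|W\|_F\lesssim M^2\sqrt N$ and $|\tr W|\lesssim MN$. From the recursion and
\eqref{eq:PP},
\begin{align*}
\|P_{k+1}\|_F^2&=\|P'\|_F^2+\frac2N\re(\gamma\,\xi^\top W\xi)
+\frac{|\gamma|^2}{N^2}\|P'\xi\|^2\|P'^\top\xi\|^2,\\
\|P\|_F^2&=\|P'\|_F^2+\frac2N\re\tr W+O(M^2/N).
\end{align*}
With overwhelming probability, $|\xi^\top W\xi|\lesssim MN$, and both
$\|P'\xi\|^2$ and $\|P'^\top\xi\|^2$ equal $NT_k+O(\Lambda M\sqrt N)$. Therefore
\[
N(T_{k+1}-T_k)=T_k^2+\frac2N\re\chi(W)+O(\Lambda^{-7}).
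\]
The maximum of the stopped martingale $\sum_k\chi(W)/N^2$ has $L_q$ norm
$O(M^2/N)=O(\Lambda^{-18})$. With $\alpha:=1-\varepsilon/2$, we obtain w.o.p.
\[
T_k\le\alpha+\frac1N\sum_{j<k}T_j^2,\qquad k\le\nu\wedge N .
\]
The increasing function $y(t)=\alpha/(1-\alpha t)$ solves
$y(t)=\alpha+\int_0^ty^2$. By induction, $T_k\le y(k/N)\le y(1)<2/\varepsilon$.

\emph{The operator norm.} Fix an integer $q\ge2$ and set
\[
V(P):=\tr\big((P^*P)^q\big),\qquad W_q:=P'(P'^*P')^q,\qquad
\sigma_l:=\frac1N\tr\big((P'^*P')^{l/2}\big).
\]
Convexity of $V$, \eqref{eq:PP} and $M^2\le N$ give
\begin{equation}\label{eq:V}
V(P)\ge V(P')+\frac{2q}N\re\tr W_q-O(V(P')/N).
\end{equation}
Now expand $V(P_{k+1})=V(P'+E)$ in the rank-one matrix
$E=\gamma P'\xi\xi^\top P'/N$. By (A1), every $L_p$ norm of a quadratic form
$\xi^\top W\xi$ is $O(\|W\|_1)$. The linear term of the expansion is
$\frac{2q}N\re(\gamma\,\xi^\top W_q\xi)$. Since $\|W_q\|_1\le2MV(P')$ and
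$M|\gamma-1|\lesssim1$, its conditional mean is
$\frac{2q}N\re\tr W_q+O(V(P')/N)$.

A term containing $j\ge2$ factors $E$ or $E^*$ is a bounded scalar times
$\prod_{i\le j}(\xi^\top Z_i\xi/N)$. Here $Z_i$ is a product of $l_i\ge2$ factors
$P'$ or $P'^*$, and $\sum_il_i=2q+j$. By H\"older's inequality, the conditional
mean of such a term is $O(\prod_i\sigma_{l_i})$. Put
$\theta_i:=(l_i-2)/(2q-2)$. Then $\sum_i\theta_i\le1$ and
$\sigma_{l_i}\le\sigma_2^{1-\theta_i}\sigma_{2q}^{\theta_i}$. As
$\sigma_2\lesssim1$, it follows that
$\prod_i\sigma_{l_i}\lesssim1+\sigma_{2q}=1+V(P')/N$.

Combining these estimates with \eqref{eq:V} and $V(P')\lesssim V(P)$ gives
\[
\E[V(P_{k+1})\mid\xi_1,\dots,\xi_k]\le(1+C/N)V(P_k)+C\qquad\text{on }\{k<\nu\}.
\]
Thus $\E V(P_{\nu\wedge N})\lesssim V(P_0)+N\lesssim N(M/\Lambda)^{2q}$. By
Markov's inequality, $\PP(\|P_{\nu\wedge N}\|>M)\lesssim N\Lambda^{-2q}$. Since
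$q$ is arbitrary, the third bound holds w.o.p.
\end{proof}

To pass from one value of $w$ to all of them, we use subharmonicity on slowly
shrinking domains.

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
Measure distances and areas on $\C\setminus\{0\}$ in the local coordinate
$\log w$. For $0\le j\le2N$, let $\Omega_j$ be the open neighborhood of
$\cO_\varepsilon$ of radius $(3N-j)/(3N^2)$. Then $\Omega_0$ has area
$O(\log N)$, and each point of $\Omega_{j+1}$ is the center of a disc of radius
$1/(3N^2)$ contained in $\Omega_j$. The identity
\[
P(w/\theta)=\theta P(w)\big(I-(\theta-1)P(w)\big)^{-1}
\]
shows that Lemma~\ref{lem:point} applies, with $\varepsilon/2$, at every
$w\in\Omega_0$. By Fubini's theorem and Markov's inequality, the set
$\mathcal B\subset\Omega_0$ where its conclusion fails has area at most $N^{-5}$
w.o.p.

Let $\mathcal E_k$ be the event that, on $\Omega_{2k}$, the matrices
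$P_0,\dots,P_k$ are holomorphic in $w$, $u_j\le2N^{2/3}$ for $j\le k$, and
$|\pi_j-1|\le1/2$ for $j<k$. The event $\mathcal E_0$ always holds. On
$\mathcal E_k$, the function
\[
h:=|\xi_{k+1}^\top P_k'\xi_{k+1}-\tr P_k'|+\|P_k'\xi_{k+1}\|
+\|P_k'^\top\xi_{k+1}\|
\]
is subharmonic on $\Omega_{2k}$, and its conditional $L_q$ norm at each point is
$O(N^{2/3})$. The mean value inequality gives
$\sup_{\Omega_{2k+1}}h^q\lesssim N^4\int_{\Omega_{2k}}h^q$. Taking $q$ large, we
find that $h\le N^{3/4}$ on $\Omega_{2k+1}$ w.o.p.

In that case $|\pi_k-1|\lesssim N^{-1/4}$ on $\Omega_{2k+1}$. So $P_{k+1}$ is
holomorphic there, with $\|P_{k+1}-P_k\|_1\lesssim\sqrt N$. The subharmonic
function $u_{k+1}$ is therefore at most $3N^{2/3}$ on $\Omega_{2k+1}$, and it is
at most $N^{2/3}$ outside $\mathcal B$. The mean value inequality now gives
$u_{k+1}\le2N^{2/3}$ on $\Omega_{2k+2}$. By a union bound over $k$, the event
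$\mathcal E_N$ holds w.o.p. On this event, \eqref{eq:prod} is the required
identity, with principal logarithms in
\[
\ell:=\sum_{k<N}\big(\log\pi_k+\tr\log(I+P_k/N)\big).
\]

In particular, by \eqref{eq:cover} and the bounds preceding it, no eigenvalue
satisfies $4\le|\hl_j-z_0|\le N-1$. By (A1), the entries of $G-z_0I$ have $L_q$
norms $O(N^{-1/2})$. Hence $\|G-z_0I\|_F\le N^{2/3}$ w.o.p., which excludes the
remaining range.
\end{proof}

\section{The Deterministic Law}

We now study the variational problem \eqref{eq:U}. This section involves no
randomness.

\begin{proposition}\label{prop:law}
The function $U$ is the logarithmic potential of a probability measure $\mu$
supported in $\{|z-z_0|\le4\}$. This measure vanishes on $\varphi(\cO)$, and it
has a smooth positive density near almost every point of
$\C\setminus\varphi(\cO)$.
\end{proposition}

We will also need a regularized problem. For $\eta\ge0$ and $(\beta,m)\in\C^2$,
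set
\begin{gather*}
v_z(\beta,m):=\re(z\beta)+\frac1{2N}\log\det
\big((I-\beta L)^*(I-\beta L)+|m|^2L^\top L\big),\\
F_{z,\eta}(r):=\max_{|\beta|^2+|m|^2\le r^2}\{v_z(\beta,m)+\eta|m|\},\qquad
U_\eta(z):=\inf_{r>0}\{F_{z,\eta}(r)-\log r-1\}.
\end{gather*}
By \eqref{eq:det}, $U_0=U$. The choice $\beta=0$, $m=r$ gives
$F_{z,\eta}(r)\ge\eta r$. We abbreviate $F_z:=F_{z,0}$.

The problem has two complementary convexity properties. First, by the
Cauchy--Binet formula, the determinant in $v_z$ is a sum of squared moduli of
polynomials in $(\beta,m)$. So $v_z$ is plurisubharmonic. Writing the points of
the ball as $e^\zeta$ times points of the unit ball, we see that the continuous
function
\begin{equation}\label{eq:psh}
(z,\zeta)\longmapsto F_{z,\eta}(e^{\re\zeta})
\end{equation}
is a supremum of plurisubharmonic functions, and hence is plurisubharmonic. In
particular, $F_{z,\eta}(r)$ is convex in $\log r$.

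Second, in terms of $t=|\beta|^2+|m|^2$, the function $v_z+\eta|m|$ becomes
\[
\Phi(\beta,t):=\re(z\beta)+\eta\sqrt{t-|\beta|^2}
+\frac1{2N}\log\det\big(I-\beta L-\bar\beta L^\top+tL^\top L\big).
\]
It is concave on the paraboloid $\mathcal P:=\{|\beta|^2\le t\}$ and
nondecreasing in $t$. Therefore
$f(t):=F_{z,\eta}(\sqrt t)=\max_\beta\Phi(\beta,t)$ is concave in $t$.

Call $(\beta,t)\in\mathcal P$ with $t>0$ a \emph{saddle point} if $r=\sqrt t$
attains the infimum defining $U_\eta(z)$ and $\Phi(\beta,t)=f(t)$. Since $f$ is
concave in $t$ and convex in $\log t$, it is differentiable, and the infimum is
attained exactly where $f'(t)=1/(2t)$. Thus
\begin{equation}\label{eq:saddle}
(\beta,t)\text{ is a saddle point}\iff
(\beta,t)\text{ maximizes }\Phi(\beta',t')-\frac{t'}{2t}
\text{ over }(\beta',t')\in\mathcal P .
\end{equation}

\begin{lemma}\label{lem:reg}
For every $\eta>0$, we have $0\le U_\eta-U\le3\sqrt\eta$ outside a disc of radius
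$O(\sqrt\eta)$. The infimum defining $U(z)$ is attained for all $z$, with at most
one exception.
\end{lemma}

\begin{proof}
Let $\mathcal Z_r:=\{z:F_z(3r)\le F_z(r)+\log3\}$. For $z\in\mathcal Z_r$, the
function $F_z(3r)-v_z$ is nonnegative and superharmonic on the ball
$\mathbb B(0,3r)\subset\R^4$. It is at most $\log3$ at some point $x$ of
$\mathbb B(0,r)$. Since
$\mathbb B(0,r)\subset\mathbb B(x,2r)\subset\mathbb B(0,3r)$, its mean over
$\mathbb B(0,r)$ is at most $16\log3$.

Subtract these functions for two points $z,z'\in\mathcal Z_r$, and use the
symmetry $\beta\mapsto-\beta$. The mean of $|\re((z-z')\beta)|$ over
$\mathbb B(0,r)$ is then at most $32\log3$. So $\mathcal Z_r$ has diameter
$O(1/r)$.

If $z\notin\mathcal Z_r$, convexity in $\log r$ shows that the infimum defining
$U(z)$ is attained in $(0,3r]$. Then $U(z)\le U_\eta(z)\le U(z)+3\eta r$. Taking
$r=\eta^{-1/2}$ gives the first claim, and letting $r\to\infty$ gives the second.
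\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:law}]
Here $\eta=0$. Kiselman's minimum principle \cite{Kiselman} states that if
$u(z,\zeta)$ is plurisubharmonic on $\C^2$ and independent of $\im\zeta$, then
$\inf_\zeta u(\cdot,\zeta)$ is subharmonic or identically $-\infty$. By
\eqref{eq:psh}, it applies to $U$.

\emph{Saddle points on the boundary.} Let $t=|\beta|^2>0$ and $w=1/\beta$. The
value $\Phi(\beta,t)$ is finite exactly when $w\notin\spec(L)$, and $\Phi$ is then
smooth nearby. By concavity, the right-hand condition in \eqref{eq:saddle} holds
if and only if the derivatives along $\partial\mathcal P$ vanish and the
derivative in $t'$ is nonpositive. On $\partial\mathcal P$, the function to be
maximized equals
\[
\re(z\beta')+\frac1N\log|\det(I-\beta'L)|-\frac{|\beta'|^2}{2t},
\]
whose Wirtinger derivative at $\beta$ is $(z-\varphi(w))/2$. The derivative in
$t'$ is $(\|P(w)\|_F^2/N-1)/(2t)$. So $(\beta,|\beta|^2)$ is a saddle point if
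and only if $z=\varphi(w)$ and $\|P(w)\|_F^2\le N$. In particular,
\[
U(\varphi(w))=\log|w|+\frac1N\re\tr P(w)+\frac1N\log|\det(I-L/w)|,\qquad
w\in\cO .
\]
Thus $U$ is subharmonic on $\C$ and harmonic on $\varphi(\cO)$. By
\eqref{eq:cover}, this set contains $\{|z-z_0|\ge4\}$, and $U(z)=\log|z|+o(1)$ at
infinity. The Riesz representation theorem now gives a probability measure $\mu$
with potential $U$ and $\mu(\varphi(\cO))=0$.

\emph{Saddle points in the interior.} The function $\|P(w)\|_F^2$ is real
analytic off $\spec(L)$ and tends to $0$ at infinity. So the set where it equals
$N$, and the image of that set under $\varphi$, have area zero. By
Lemma~\ref{lem:reg} and the previous step, almost every $z\notin\varphi(\cO)$ has
a saddle point with $m:=\sqrt{t-|\beta|^2}>0$.

If $L^\top=\pm L$, the determinant in $\Phi$ depends on $\beta$ only through
$\re\beta$ or only through $\im\beta$. An interior maximum then forces $z$ onto a
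line, and there is nothing more to prove. Otherwise,
$\beta\mapsto\beta L+\bar\beta L^\top$ is injective, so the Hessian of $\Phi$ in
$\beta$ is negative definite. Hence
$u(z',\zeta):=F_{z'}(\sqrt t\,e^{\re\zeta})$ is smooth near $(z,0)$. As a
Legendre transform in $z'$, it satisfies $u_{z\bar z}>0$.

Moreover, $u(z',\zeta)\ge v_{z'}(e^\zeta\beta,e^\zeta m)$, with equality at
$(z,0)$. The complex Hessian of the right-hand side at that point is
$\operatorname{diag}(0,\lambda)$, where
\[
\lambda=\frac1{2N}\partial_\zeta\partial_{\bar\zeta}\log\det(V^*V)
=\frac1{2N}\big\|(I-\Pi)(\partial_\zeta V)(V^*V)^{-1/2}\big\|_F^2,\qquad
V:=\begin{pmatrix}I-e^\zeta\beta L\\ e^\zeta mL\end{pmatrix},
\]
and $\Pi$ is the orthogonal projection onto the range of $V$. We have
$V-\partial_\zeta V=\binom I0$. If $\lambda=0$, then $V$ and $\binom I0$ would
have the same range, which is impossible because $mL\ne0$. So $\lambda>0$.

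The complex Hessian of $u$ dominates $\operatorname{diag}(0,\lambda)$. Therefore
$u_{\zeta\bar\zeta}\ge\lambda$ and
$|u_{z\bar\zeta}|^2\le u_{z\bar z}(u_{\zeta\bar\zeta}-\lambda)$. The convex
minimization over $\re\zeta$ is thus nondegenerate, $U$ is smooth near $z$, and
\[
U_{z\bar z}=u_{z\bar z}-\frac{|u_{z\bar\zeta}|^2}{u_{\zeta\bar\zeta}}
\ge\frac{\lambda\,u_{z\bar z}}{u_{\zeta\bar\zeta}}>0 .\qedhere
\]
\end{proof}

For $\eta>0$, a saddle point provides the initial condition for the recursion
with $b=2$. For $Q\in\C^{2D\times2D}$, let $\langle Q\rangle$ be the $2\times2$
matrix of the traces of its four blocks, divided by $N$. Put
\begin{equation}\label{eq:bold}
\bL:=\begin{pmatrix}0&L^\top\\-L&0\end{pmatrix},\qquad
\bz:=\begin{pmatrix}\eta&\bar z\\-z&\eta\end{pmatrix},\qquad
\bg:=\begin{pmatrix}m&-\beta\\\bar\beta&m\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:dyson}
For every $z\in\C$ and $\eta>0$, there are $\beta\in\C$ and $m>0$ such that
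\begin{gather}
\bz=\bg^{-1}+\langle\bL(I-\bg\bL)^{-1}\rangle,\label{eq:dyson}\\
2U_\eta(z)=\tr(\bz\bg)-2-\log\det\bg+\frac1N\log\det(I-\bg\bL).\label{eq:value}
\end{gather}
\end{lemma}

\begin{proof}
Since $F_{z,\eta}(r)\ge\eta r$, a saddle point $(\beta,t)$ exists. It is
interior. Otherwise, replacing $\beta$ by $(1-x)\beta$ would gain a multiple of
$\sqrt x$ in the term containing $\eta$, and by concavity would lose only $O(x)$
in the other terms. By \eqref{eq:saddle}, it is a critical point of
$2\Phi-\log t-2$, with critical value $2U_\eta(z)$.

Set $m=\sqrt{t-|\beta|^2}$. By \eqref{eq:det}, the function $2\Phi-\log t-2$ is
the right-hand side of \eqref{eq:value}. That expression is locally holomorphic
in the four entries of $\bg$, and it depends on the two diagonal entries only
through their sum and product. Its derivatives in $m$, $\beta$ and $\bar\beta$
vanish, so all four complex partial derivatives vanish. This is \eqref{eq:dyson}.
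\end{proof}

\section{Convergence}\label{sec:conv}

It remains to prove that the sample eigenvalues follow the law $\mu$.

\begin{proposition}\label{prop:conv}
Under \textup{(A1)} and \textup{(A2)}, $W_1(\widehat\mu,\mu)\le N^{-c}$ with
overwhelming probability, where $c>0$ is universal.
\end{proposition}

For $\eta\ge0$, let
\[
\widehat U_\eta(z):=\frac1{2N}\log\det\big((z-G)^*(z-G)+\eta^2\big),
\]
so that $\widehat U_0$ is the logarithmic potential of $\widehat\mu$. The proof
uses two lemmas, which we establish afterwards. Lemma~\ref{lem:herm} compares
$\widehat U_\eta$ with $U_\eta$, and Lemma~\ref{lem:smin} bounds the least
singular value of $z-G$.

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Fix $a>1$ and let $\mathcal D:=\{|z-z_0|\le6\}$. Take $\eta=N^{-c_1}$, with a
universal $c_1\in(0,c_0]$ so small that the error in Lemma~\ref{lem:herm} is
$O(\sqrt\eta)$. By Lemmas~\ref{lem:reg}, \ref{lem:herm} and \ref{lem:smin}, for
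each $z\in\mathcal D$ outside a deterministic set of area $O(\eta)$, we have with
probability $1-O(N^{-a})$
\[
|\widehat U_\eta(z)-U(z)|+|\widehat U_{2\eta}(z)-U(z)|\lesssim\sqrt\eta,\qquad
\|(z-G)^{-1}\|\le N^{C_a}.
\]
Considering $x\le\eta$ and $x>\eta$ separately shows that
\[
\log\frac{x^2+\eta^2}{x^2}\lesssim(\log N)\log\frac{x^2+4\eta^2}{x^2+\eta^2},
\qquad x\ge N^{-C_a}.
\]
Summing over the singular values of $z-G$ gives
$0\le\widehat U_\eta-\widehat U_0\lesssim
(\log N)(\widehat U_{2\eta}-\widehat U_\eta)$ at $z$. Hence
$|\widehat U_0(z)-U(z)|\lesssim\sqrt\eta\log N$.

By Fubini's theorem and Markov's inequality, with probability $1-O(N^{1-a})$ this
bound holds on $\mathcal D$ outside a set of area $O(\eta)$. By
Propositions~\ref{prop:conf} and \ref{prop:law}, we may assume that $\widehat\mu$
and $\mu$ are supported in $\{|z-z_0|\le4\}$. Their potentials then have norm
$O(1)$ in $L_2(\mathcal D)$, and Cauchy--Schwarz gives
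\[
\int_{\mathcal D}|\widehat U_0-U|\lesssim\sqrt\eta\log N .
\]

Let $f$ be $1$-Lipschitz with $f(z_0)=0$. Cutting $f$ off and mollifying it at
scale $\eta^{1/4}$ produces a smooth function $\tilde f$ supported in
$\mathcal D$. It is within $O(\eta^{1/4})$ of $f$ on $\{|z-z_0|\le4\}$, and its
Laplacian $\nabla^2\tilde f$ is $O(\eta^{-1/4})$. Since
\[
\int\tilde f\,d(\widehat\mu-\mu)=\frac1{2\pi}\int(\nabla^2\tilde f)(\widehat U_0-U),
\]
we obtain $W_1(\widehat\mu,\mu)\lesssim\eta^{1/4}\log N$. The claim follows with
$c=c_1/5$.
\end{proof}

\begin{lemma}\label{lem:herm}
Assume \textup{(A1)}. There are universal constants $c_0\in(0,1)$ and $C$ such
that, for each $z$ with $|z-z_0|\le6$ and each $\eta\in[N^{-c_0},1]$, with
overwhelming probability
\[
|\widehat U_\eta(z)-U_\eta(z)|\le C\eta^{-C}N^{-1/3}.
\]
\end{lemma}

\begin{proof}
We run the recursion \eqref{eq:rec} with $b=2$ and the matrices \eqref{eq:bold}
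given by Lemma~\ref{lem:dyson}. Note that
$\log\det(\bz-\bG)=2N\widehat U_\eta(z)$. For matrices we write
$\re W:=(W+W^*)/2$, and we use repeatedly that
$\|\langle WW'\rangle\|\le\|W\|_F\|W'\|_F/N$.

\emph{A priori bounds.} If $Q=\bL(I-S\bL)^{-1}$, then $(I-S\bL)^{-1}=I+SQ$. Thus
$(I+SQ)^*Q=(I+SQ)^*\bL(I+SQ)$ is skew-Hermitian, which means that
\begin{equation}\label{eq:ward}
\re Q=-Q^*(\re S)Q .
\end{equation}
Let $r^2=|\beta|^2+m^2$. The matrix $\bg/r$ is unitary, $\re\bg=mI$ and
$\re\bz=\eta I$. Hence \eqref{eq:dyson} and \eqref{eq:ward} give
\begin{equation}\label{eq:mr}
-\re\langle Q_0\rangle=(m/r^2-\eta)I\succeq0,
\end{equation}
and in particular $r\le1/\eta$. We also have $r\gtrsim1$. Indeed, if $r\le1/2$,
then $\|Q_0\|_F\le2\|\bL\|_F$, and
\[
1/r=\|\bz-\langle\bL\rangle-\langle\bL\bg Q_0\rangle\|\lesssim1 .
\]

For $\theta\in[0,1]$ we have $\re(\bg^{-1}-\theta\bL)=(m/r^2)I$. So
$I-\theta\bg\bL$ and $I-\theta\bL\bg$ have inverses of norm at most
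$r/m\lesssim1/\eta$. Put
\[
\bL_\theta:=\bL(I-\theta\bg\bL)^{-1}=(I-\theta\bL\bg)^{-1}\bL,\qquad
\bXi_k:=I_2\otimes[\xi_1,\dots,\xi_k].
\]
By \eqref{eq:ward}, $\re(\bz-\bXi_k^\top\bL_\theta\bXi_k/N)\succeq\eta I$. The
Woodbury identity and Lemma~\ref{lem:rec} now show that the recursion is always
well defined, and that $Q_k$ and $Q_k'$ equal
\[
\bL_\theta+\frac1N\bL_\theta\bXi_k
\big(\bz-\bXi_k^\top\bL_\theta\bXi_k/N\big)^{-1}\bXi_k^\top\bL_\theta
\]
with $\theta=1-k/N$ and $\theta=1-(k+1)/N$, respectively. The second term has
rank at most $2N$. Proposition~\ref{prop:conf}, applied after rescaling to
$L^\top L$ and $LL^\top$, gives $\|\bL\bXi\|^2=\|\bXi^\top\bL\|^2\le5N$ w.o.p.
On this event,
\begin{equation}\label{eq:apriori}
\|Q_k\|+\|Q_k'\|\lesssim\eta^{-3},\qquad
\|Q_k\|_F+\|Q_k'\|_F\lesssim\eta^{-3}\sqrt N .
\end{equation}

\emph{Stability of the recursion.} Write $O_*$ for any quantity of norm at most
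$C\eta^{-C}N^{-1/3}$, with $C$ universal. We choose $c_0$ so small that each of
the finitely many such bounds below is at most $\eta/4$. Let
$e_k:=\langle Q_k\rangle-\langle Q_0\rangle$.

Apply (A1) to the blocks of $Q_k'$ and to their pairwise products. With
overwhelming probability, each of the corresponding quadratic forms in $\xi_{k+1}$
deviates from its conditional mean by at most $N^{1/6}$ times the Frobenius norm
of its matrix. Using \eqref{eq:dyson}, \eqref{eq:apriori} and
$Q_k-Q_k'=Q_k'\bg Q_k/N$, we get
\begin{equation}\label{eq:pk}
p_k=\bg^{-1}-e_k+O_*,\qquad
\langle Q_k'\bxi_{k+1}W\bxi_{k+1}^\top Q_k'\rangle
=\langle Q_kWQ_k\rangle+\|W\|\,O_* .
\end{equation}
By linearity, the second estimate holds simultaneously for all
$W\in\C^{2\times2}$.

Suppose that $\|e_k\|\le\eta/4$. Since $r\le1/\eta$, we have $\|p_k^{-1}\|\le2r$
and $\|p_k^{-1}-\bg\|\le2r^2\|e_k\|+O_*$. The recursion and \eqref{eq:pk} give
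$N(e_{k+1}-e_k)=\langle Q_k(p_k^{-1}-\bg)Q_k\rangle+O_*$. Therefore
\begin{equation}\label{eq:gron}
\|e_{k+1}\|\le\Big(1+\frac{2\alpha_k}N\Big)\|e_k\|+\frac{O_*}N,\qquad
\alpha_k:=\frac{r^2\|Q_k\|_F^2}N .
\end{equation}
By \eqref{eq:apriori}, $\alpha_k\lesssim\eta^{-8}$. Also
$\re S_k\succeq(1-k/N)mI$, so \eqref{eq:ward} and \eqref{eq:mr} yield
\[
\Big(1-\frac kN\Big)\frac{m\|Q_k\|_F^2}{N}\le-\tr\re\langle Q_k\rangle
\le2\Big(\frac m{r^2}-\eta\Big)+2\|e_k\|\le\frac{2m}{r^2}.
\]
Thus $\alpha_k\le\min\{2/(1-k/N),\,C\eta^{-8}\}$. The average of this minimum
over $k<N$ is $O(1+\log(1/\eta))$, so iterating \eqref{eq:gron} loses only a
power of $1/\eta$. By induction, $e_k=O_*$ for all $k$, and in particular
$\|e_k\|\le\eta/4$.

\emph{The determinant.} It follows that $\log|\det p_k|=-\log\det\bg+O_*$ and
\[
\log|\det(I+\bg Q_k/N)|=\re\tr(\bg\langle Q_k\rangle)+O(\|\bg Q_k\|_F^2/N^2)
=\tr(\bz\bg)-2+O_* .
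\]
Inserting these estimates into \eqref{eq:prod} and comparing with
\eqref{eq:value} completes the proof.
\end{proof}

The last lemma is the only place where (A2) enters. It requires no invertibility
or normality of $L$.

\begin{lemma}\label{lem:smin}
Assume \textup{(A1)} and \textup{(A2)}. There is a deterministic $z_*\in\C$ with
the following property. For every $a>0$ there is $C_a$ such that, for almost
every $z$ with $|z-z_*|\ge1/N$,
\[
\PP\big(\|(z-G)^{-1}\|>N^{C_a}\big)\lesssim N^{-a}.
\]
\end{lemma}

\begin{proof}
Let $H:=(L+L^\top)/2$. Choose $E_*$ to minimize $\|H+E\|_F$ among complex
matrices $E$ of rank at most $2N$, and set $z_*:=\tr(H+E_*)/N$. Let $G_k$ be the
leading $k\times k$ block of $G$, and let $\Xi_k:=[\xi_1,\dots,\xi_k]$. For almost
every $z$, all the matrices $z-G_k$ are almost surely invertible.

Fix $k<N$. The Schur complement of $z-G_k$ in $z-G$ has entries
\[
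J_{ij}=z\delta_{ij}-\frac{\xi_i^\top Q\xi_j}N\quad(i,j>k),\qquad
Q:=L+\frac1NL\Xi_k(z-G_k)^{-1}\Xi_k^\top L .
\]
The symmetric part $Q^{\mathrm s}:=(Q+Q^\top)/2$ equals $H+E$ for some $E$ of rank
at most $2N$. By the choice of $E_*$,
\[
|\tr Q-Nz_*|=|\tr(E-E_*)|\le2\sqrt N\|E-E_*\|_F\le4\sqrt N\|Q^{\mathrm s}\|_F .
\]
Consequently,
\[
\omega:=\Big|z-\frac{\tr Q}N\Big|+\frac{\|Q^{\mathrm s}\|_F}N
\ge\frac{|z-z_*|}{4\sqrt N}\ge\frac1{4N^{3/2}} .
\]
We claim that, conditionally on $\Xi_k$,
\begin{equation}\label{eq:small}
\PP(|J_{jj}|\le t\omega)\lesssim t^{1/4},\qquad j>k,\quad0<t\le1/16 .
\end{equation}
If $\|Q^{\mathrm s}\|_F/N\ge\sqrt t\,\omega$, apply (A2) to the entrywise real or
imaginary part of $Q^{\mathrm s}$, whichever has the larger Frobenius norm.
Otherwise, $J_{jj}$ has mean of modulus at least $3\omega/4$ and variance
$O(t\omega^2)$, and Chebyshev's inequality applies. This proves \eqref{eq:small}.

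Take $t=N^{-4a-8}$ and write $Z:=(z-G)^{-1}$. Each estimate below holds with
probability $1-O(N^{-a-2})$. With $k=N-1$, \eqref{eq:small} gives
$|Z_{NN}|=1/|J_{NN}|\le N^{O(1)}$. By exchangeability, the same bound holds for
each diagonal entry of $Z$.

Next take $k=N-2$, $i=N-1$ and $j=N$. The lower right $2\times2$ block of $Z$ is
$J^{-1}$, and $1/\det J=Z_{ii}/J_{jj}$. Hence
\[
Z_{ij}+Z_{ji}=\frac{2\,\xi_i^\top Q^{\mathrm s}\xi_j}{N}\cdot\frac{Z_{ii}}{J_{jj}},
\qquad
Z_{ij}Z_{ji}=Z_{ii}Z_{jj}-\frac{Z_{ii}}{J_{jj}} .
\]
By \eqref{eq:small}, $|J_{jj}|\ge t\omega$. By Chebyshev's inequality,
$|\xi_i^\top Q^{\mathrm s}\xi_j|/N\le\omega/t$. So both the sum and the product of
$Z_{ij}$ and $Z_{ji}$ have modulus at most $N^{O(1)}$, and therefore so do
$Z_{ij}$ and $Z_{ji}$. Exchangeability and a union bound over all pairs $(i,j)$
complete the proof.
\end{proof}

\end{document}
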